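# Learning Valid Joint Actions from a Violation Count: A Local Lemma for Decentralized Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this paper, we give conditions under which a shared penalty that counts violated constraints lets base stations (BSs) learn a valid joint action. In our model, the network state is fixed and $B$ BSs must satisfy the constraints of $U$ users. Each constraint is an unknown function of an unknown set of at most $k$ BSs. It shares BSs with at most $D$ other constraints, and it is violated with probability at most $p$ under the initial independent policies. We prove that if $p(D+1)^2\le c/\log^4(BU)$, then a linear reward–inaction rule finds a valid joint action with probability $0.99$ in polynomially many trials. Each BS sees only its own actions and the violation count. This holds for every $k$, even when valid actions are exponentially rare. We also prove that the exponent $2$ cannot be lowered for this rule. In contrast, with a fixed penalty for all invalid actions, every algorithm needs $\exp(\Omega(U/\log^4U))$ trials in the worst case under the same condition. Finally, when $p\,(k(D+1))^5\le 1/576$, a centralized learner succeeds from the count alone in polynomial time, with no condition on the network size.

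## 1 Introduction

Multi-agent reinforcement learning (MARL) is widely used to schedule users and resource blocks (RBs) in wireless federated learning. Before a schedule can be good, it must be valid: every user's communication constraint has to hold. In a large network, valid joint actions can be exponentially rare. For clustered federated learning (CFL), Wei, Xu, Mao and Chen [1] replaced the usual fixed penalty by one that grows with the number of violating users, and combined it with value decomposition [2]. Their simulations with four BSs show faster convergence. However, the count does not say which user failed or which BS was responsible. Whether it still leads to validity in a large network was left unproved.

A long line of work studies learning from a common reward. In particular, the authors in [3] showed that the stable limits of teams of reward–inaction automata are Nash equilibria. The work in [4] gave payoff-based dynamics that select global optima asymptotically. The authors in [5] proved that a related evolutionary process finds a satisfying assignment, in time polynomial in the inverse of the initial probability of satisfaction. However, an equilibrium may violate constraints, and none of these results gives polynomial time when valid actions are exponentially rare.

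Rare valid actions are the subject of the Lovász local lemma [6], which guarantees that one exists if $ep(D+1)\le1$. Moser and Tardos [7] made the lemma algorithmic, and the works [8], [9] extended their method to abstract resampling operations. Recently, the authors in [10] obtained efficient counting and sampling when $4ep(D+1)^2\le1$. For wireless networks, the work in [11] gave a decentralized solver in which each agent senses whether its own constraints hold. However, all these algorithms use information about individual constraints. To our knowledge, no algorithmic local lemma was known that uses only the total number of violations.

Our contributions are as follows.

- We prove a local lemma for a classical learning rule whose mean update is determined by value decomposition. If $pD^2$ is below an inverse polylogarithm, the rule finds a valid action in polynomial time. It needs no knowledge of the topology and no messages among BSs (Theorem 1 and Corollary 1).
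- We show that the rule can fail when $pD^2$ is polylogarithmically large. Hence its threshold is $p\approx D^{-2}$, up to logarithmic factors (Theorem 2).
- We show that a fixed or saturating penalty requires exponentially many trials, up to logarithmic factors in the exponent (Proposition 1).
- We remove the logarithmic factors under a stronger degree condition, using a centralized learner that still sees only the count (Theorem 3).

Section 2 gives the model and the learning rule. Section 3 analyzes its convergence. Section 4 presents the centralized learner, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 System Model and Problem Formulation

Consider $B\ge2$ BSs and $U\ge2$ users. We fix the network state, such as the task identities and channels, and study one scheduling decision that can be tried repeatedly. Logarithms are natural, and $c,C$ denote positive absolute constants. Table 1 lists the main notation.

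**Table 1. List of notations**

| Notation | Description | Notation | Description |
|---|---|---|---|
| $a_b$ | Action of BS $b$ | $\mu_b,\ \pi_b$ | Initial and current policy |
| $\Phi_i$ | Violation indicator of user $i$ | $N$ | Number of violations |
| $S_i$ | BSs that affect user $i$ | $k$ | Largest size of $S_i$ |
| $D$ | Dependency degree | $p$ | Initial violation probability |
| $\beta$ | Step size | $\lambda,\ T$ | Penalty weight, training time |

### 2.1 Constraint and Penalty Model

BS $b$ chooses $a_b$ from a finite set, which may be exponentially large. It can sample from an initial policy $\mu_b$. Let $\mu=\prod_b\mu_b$.

The indicator $\Phi_i(a)\in\{0,1\}$ of user $i$ is an arbitrary function of the actions of a nonempty set $S_i$ of BSs, called its *scope*. We assume that each scope meets at most $D<U$ other scopes and that $\mathbb E_\mu\Phi_i\le p$, where $0<p\le1$. The violation count is
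$$N(a)=\sum_{i=1}^U\Phi_i(a),$$
and $a$ is *valid* if $N(a)=0$. The penalty term of [1] is $10^3N(a)^2$, so observing it is equivalent to observing $N(a)$.

### 2.2 General Procedure of the Learning Algorithm

We use the linear reward–inaction rule [3]. Let $e_{a_b}$ be the point mass at $a_b$, and let $T/\beta^2$ be an integer.

**Algorithm 1: Reward–inaction learning with a count-based penalty**

1. Each BS sets $\pi_b=\mu_b$.
2. For $T/\beta^2$ rounds, each BS independently draws $a_b\sim\pi_b$, observes $N(a)$, and sets
$$\pi_b\leftarrow\pi_b+\beta\bigl(1-\lambda\beta N(a)\bigr)(e_{a_b}-\pi_b).\tag{1}$$
3. Each BS outputs a draw $\hat a_b\sim\pi_b$.

Each policy is a mixture of $\mu_b$ and past actions, so large action sets cause no storage problem.

The rule performs value decomposition implicitly. Under $\pi=\prod_b\pi_b$, the least-squares fit of $-N$ by a sum $\sum_bQ_b(a_b)$ has $Q_b(a_b)=-\mathbb E[N\mid a_b]$, up to constants. The mean change of $\pi_b(a_b)$ in (1) is
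$$\lambda\beta^2\,\pi_b(a_b)\bigl(Q_b(a_b)-\mathbb EQ_b\bigr).$$
The penalty enters at order $\beta^2$, so the sampling noise remains as strong as the drift. This distinguishes (1) from the deterministic limit studied in [3].

### 2.3 Problem Formulation

Our goal is to output a valid action after polynomially many observations of $N$, without knowing the functions $\Phi_i$ or the sets $S_i$. There are three difficulties. First, the constraints cannot be learned, since their truth tables may be exponentially large. Second, $N$ may have invalid local minima. Third, one violation may disappear exactly when another appears, in which case the count shows nothing.

## 3 Analysis of the Convergence to Valid Actions

### 3.1 Convergence with a Count-Based Penalty

**Theorem 1.** *Let $0<\delta\le1/16$, $\lambda\ge2\log(1/\delta)$ and $T\ge\log(4k/\delta)$. Suppose that*
$$\rho:=p(D+1)^2\lambda^2T\log(e/p)\le\frac1{16}.\tag{2}$$
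*If $\beta\le(pe^{-T}/(BU))^{C}$, then the output of Algorithm 1 has the following properties.*

*(i) For every user $i$, $\Pr(\Phi_i(\hat a)=1)\le\delta$.*

*(ii) Let $f$ take values in $[0,1]$ and depend only on a set of BSs that meets at most $D+1$ scopes. Then $\mathbb Ef(\hat a)\le e^{10\rho}\,\mathbb E_\mu f+\delta$.*

*The same holds if $N(a)$ in (1) is replaced by any common observation in $[0,U]$ whose mean, given $a$ and the past, is $N(a)$.*

**Proof.** See Appendix A.

Condition (2) does not involve the network size. A union bound then gives validity for all users at once.

**Corollary 1.** *Suppose that $p(D+1)^2\le c/\log^4(BU)$. Run Algorithm 1 with $\lambda=2\log(100U)$, $T=\log(400BU)$ and a suitable $\beta=(BU)^{-\Theta(1)}$. After polynomially many rounds, its output is valid with probability at least $0.99$.*

**Proof.** Increase $p$ until the hypothesis is an equality. Then $1/p$ is polynomial in $BU$, and (2) holds if $c$ is small enough. Apply Theorem 1(i) with $\delta=1/(100U)$. ∎

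These results have three practical consequences.

*1) Feedback.* One bit per round suffices. Poll a uniformly random user and broadcast whether its constraint failed. Then $U$ times this bit is an unbiased observation of $N(a)$.

*2) CFL participation.* Suppose that only BSs in $S_i$ can serve user $i$. The fraction of a task's data left out of training, which enters the convergence bound of [1], is then an average of functions covered by Theorem 1(ii). Enforcing validity increases its mean by at most a factor $e^{10\rho}$ and an additive $\delta$.

*3) Frame length.* Suppose that each BS assigns its $u$ users to distinct RBs, out of $R$, in each of $L$ slots. Each user is exposed to at most $k-1$ unknown other BSs, where $ku\le R/4$, and it misses its deadline if it collides in at least half of the slots. Under uniform initial policies, Hoeffding's inequality allows $p=e^{-L/8}$. Thus Corollary 1 applies with $L=O(\log(D+1)+\log\log(BU))$. A union bound for a random schedule would ask for $L$ of order $\log U$.

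### 3.2 Tightness of the Convergence Condition

A valid action already exists when $pD$ is small. The next theorem shows that the second factor of $D$ is needed by Algorithm 1.

**Theorem 2.** *Let $\lambda$ be sufficiently large and let $D\ge\lambda^C$. There is a network with binary actions, uniform initial policies and dependency degree at most $D$, with*
$$U=D^6,\qquad p=\lambda^5/D^2,\qquad\log B\le\lambda^5\log D,$$
*for which the following holds. For every $T\ge\log k$ and all sufficiently small $\beta$, the output of Algorithm 1 is valid with probability at most $0.01$.*

**Proof.** See Appendix B.

With the parameters of Corollary 1, both $\lambda$ and $\log(BU)$ are polylogarithmic in $D$ for these networks. Hence $(D+1)^2$ cannot be replaced by $(D+1)^{2-\eta}$, for any fixed $\eta>0$, in Theorem 1 or Corollary 1. Raising $\lambda$ to any fixed power of $\log U$ does not change this.

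### 3.3 Convergence with a Fixed Penalty

A fixed penalty reveals $\min(N,1)$. More generally, consider a penalty that saturates at level $h$.

**Proposition 1.** *Let $q\ge2$ be an integer and let $1\le h\le U/(2q)$. Consider any learner that makes $t$ trials and observes only $\min(N,h)$. On some network with $B=U$, $k=1$, $D=0$ and $p=1/q$, it outputs a valid action with probability at most $(t+1)e^{-U/(8q)}$.*

**Proof.** Give each BS $q$ actions, a uniform initial policy and one user. The user is violated by one action, chosen uniformly and independently. Fix the learner's randomness, and consider the $t$ trials and the output that it produces if every observation equals $h$. These $t+1$ joint actions do not depend on the network. For each of them, $N$ is binomial with mean $U/q$, so $\Pr(N<h)\le e^{-U/(8q)}$ by the Chernoff bound. If none of them has $N<h$, the learner follows this very sequence and fails. ∎

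Taking $q=\Theta(\log^4U)$ gives the separation stated in the abstract.

## 4 Count-Based Resampling for Bounded-Degree Networks

When $p$, $k$ and $D$ are fixed and the network grows, Corollary 1 eventually ceases to apply. For this regime we give a centralized learner.

**Theorem 3.** *Let $d=k(D+1)$, and suppose that $pd^5\le1/576$ and that each BS has at most $q$ actions. Given $d$, samples from $\mu$ and exact observations of $N$, a centralized algorithm finds a valid action with probability at least $0.99$ in time polynomial in $B$, $U$ and $\log q$.*

Under the same hypothesis, Proposition 1 with $q=576$ gives an $e^{\Omega(U)}$ lower bound for a fixed penalty.

### 4.1 Components of the Learner

*1) Jumps.* For joint actions $x$ and $y$, change $x$ into $y$ one BS at a time, in index order. Let $J_b(x,y)$ indicate that $N$ changes when BS $b$ is changed. It can be computed from two observations.

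Let $V_b$ consist of $b$ and all scopes that contain $b$. Then $J_b$ depends only on the coordinates in $V_b$. We have $|V_b|\le d$, and each BS lies in at most $d$ of the sets $V_b$. Put $\tau=1/(6d^2)$.

**Lemma 1.** *If $\mathbb E_{y\sim\mu}J_b(x,y)\le\tau$ for every $b$, then $x$ is valid.*

**Proof.** Consider the events $\{\Phi_i(y)=1\}$ and $\{J_b(x,y)=1\}$ in the variable $y$. Each has probability at most $\tau$ and shares coordinates with at most $2d^2$ events, including itself. Since $2e\tau d^2<1$, the local lemma gives a $y$ that avoids all of them. Then $N(x)=N(y)=0$. ∎

*2) Observable events.* Draw $y^1,\dots,y^M$ independently from $\mu$, and define
$$E_b=\Bigl\{x:\ \frac1M\sum_{j=1}^MJ_b(x,y^j)>\frac\tau2\Bigr\}.$$
Membership in $E_b$ can be tested with $2M$ observations.

*3) Resampling without the scope.* Given $x\in E_b$, set $g=x$ and draw $h\sim\mu$. For $j=1,\dots,B$, exchange $g_j$ and $h_j$ if $g$ remains in $E_b$ after the exchange. Return $h$. The next lemma says that this is a resampling oracle in the sense of [9].

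**Lemma 2.** *The returned action agrees with $x$ outside $V_b$. If $x\sim\mu(\cdot\mid E_b)$, it has law $\mu$.*

**Proof.** An exchange outside $V_b$ is always made. Each step is an involution on the pairs $(g,h)$ with $g\in E_b$, and it preserves $\mu(g)\mu(h)$. Hence the pair keeps the law $\mu(\cdot\mid E_b)\otimes\mu$. ∎

### 4.2 Convergence and Complexity Analysis

The learner draws $x\sim\mu$. While some $E_b$ holds, it resamples the one with the least index.

**Proof of Theorem 3.** For independent $x,y\sim\mu$, every intermediate action has law $\mu$. A jump at $b$ requires a violated constraint containing $b$ just before or after the change. Hence $\mathbb EJ_b\le2dp\le\tau^2/8$.

Choose $M$ polynomial in $B$, $d$ and $\log q$. By Hoeffding's inequality and a union bound over all $b$ and $x$, both of the following hold with probability at least $0.995$.

- If $\mathbb E_yJ_b(x,y)>\tau$, then $x\in E_b$.
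- For each $b$, $\frac1M\sum_j\mathbb E_xJ_b(x,y^j)\le\tau^2/4$.

By the first property and Lemma 1, the learner stops only at valid actions. By the second and Markov's inequality, $\mu(E_b)\le\tau/2$.

We bound the number of steps by the counting argument of [8]. Fix indices $b_1,\dots,b_t$. By Lemma 2 and induction, the probability of resampling these events in order and then being at $x$ is at most $(\tau/2)^t\mu(x)$.

To count the possible sequences, consider any one of the first $t$ steps. Assign it to the earliest time from which its event has been continuously true without being resampled again. This is either time $0$, or the end of a step $j$ whose set $V_{b_j}$ meets that of the event. There are at most $d^2$ such events for each $j$.

The sets of events assigned to the different times determine the sequence. Indeed, before each step, all assigned events that are still pending are true, and the least true event is among them. So there are at most
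$$2^B\sum_{j\le t}\binom{td^2}{j}\le2^B(ed^2)^t$$
sequences. The probability of $t$ or more steps is therefore at most $2^B(e/12)^t$, which is below $0.005$ for $t=B+4$. Each step uses $O(BM)$ observations. ∎

## 5 Conclusions

We have proved that a violation count guides independent learners to a valid joint action in polynomial time whenever $pD^2$ is below an inverse polylogarithm. The exponent $2$ is exact for the learning rule, and a fixed penalty has no comparable guarantee. This supports the penalty design of [1] in networks of any size that satisfy the condition.

The results concern a fixed state and constraints of limited dependency. They do not cover a network-wide budget that couples all BSs, or the deep Q-network implementation of [1]. We have not optimized the degree of the polynomial. It remains open whether a different algorithm can reach $p=\Theta(1/D)$ from the count alone.

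## Appendix A: Proof of Theorem 1

For a function $f$ of the joint action, write $\bar f(\pi)=\mathbb E_\pi f$. Let $M_i=\bar\Phi_i$, so that $\bar N=\sum_iM_i$.

For a smooth function $\Psi$ of the policies, let $\partial_b\Psi$ and $\partial_b^2\Psi$ be its first and second derivatives along the line through $\pi_b$ with direction $e_{a_b}-\pi_b$. With expectations over $a_b\sim\pi_b$, define
$$\Gamma(\Psi,\Psi')=\sum_b\mathbb E[\partial_b\Psi\,\partial_b\Psi'],\qquad \mathcal L_0\Psi=\frac12\sum_b\mathbb E\,\partial_b^2\Psi,\qquad \mathcal L\Psi=\mathcal L_0\Psi-\lambda\Gamma(\bar N,\Psi).$$
Since $\bar f$ is multilinear, $\partial_b\bar f=\mathbb E[f\mid a_b]-\bar f$ and $\mathcal L_0\bar f=0$.

The proof tracks an exponential of the expected number of violations near a set of BSs. This quantity can grow only through a conflict with a constraint two steps away. We account for each conflict by adding that constraint's scope to the set. The use of disjoint constraints at distance two goes back to Alon [12], and part (ii) is an analogue of the distributional bound of [13].

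### A.1 A bound on the conflict between two constraints

The following one-sided inequality adapts the entropy proof of Chang's inequality [14]. Put $\Lambda=\log(e/p)$.

**Lemma 3.** *For all users $i,j$ and all policies, $-\Gamma(M_i,M_j)\le\Lambda(M_j+p)$. If $S_i\cap S_j=\emptyset$, then $\Gamma(M_i,M_j)=0$.*

**Proof.** The second claim is immediate, as is the first when $M_iM_j=0$. Otherwise let $\varphi_b=\mathbb E[\Phi_i\mid a_b]/M_i$ and $\psi_b=\mathbb E[\Phi_j\mid a_b]/M_j$. Then
$$\Gamma(M_i,M_j)=M_iM_j\sum_b\mathbb E[(\varphi_b-1)(\psi_b-1)].$$

Let $h(x)=x\log x-x+1\ge0$. We claim that
$$-(\varphi-1)(\psi-1)\le h(\varphi)+h(\psi)\qquad\text{for all }\varphi,\psi\ge0.$$
By symmetry, it suffices to treat $\varphi\ge1$ and $\psi=1-s$ with $s\in[0,1]$. Young's inequality gives $(\varphi-1)s\le h(\varphi)+e^s-1-s$. The claim follows because
$$e^s-1-s=\sum_{n\ge2}\frac{s^n}{n!}\le\sum_{n\ge2}\frac{s^n}{n(n-1)}=h(1-s).$$

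Now $\mathbb Eh(\varphi_b)$ is the relative entropy of the $b$-th marginal of $\pi(\cdot\mid\Phi_i=1)$ with respect to $\pi_b$. Since $\pi$ is a product measure, these entropies sum to at most the joint relative entropy, which is $\log(1/M_i)$. The same holds for $j$. Therefore
$$-\Gamma(M_i,M_j)\le M_iM_j\log\frac1{M_iM_j}\le\frac{M_j}e+M_j\log\frac1p+\frac pe\le\Lambda(M_j+p).$$
Here we applied $x\log(1/x)\le1/e$ to $x=M_i$ and $x=M_j/p$. ∎

### A.2 Test functions

Let $H_b=1-\sum_{a_b}\pi_b(a_b)^2$ be the probability that two independent draws from $\pi_b$ differ. Direct differentiation gives $\mathcal L_0H_b=-H_b$.

Fix a set $W_0$ of BSs that meets at most $D+1$ scopes, and a sequence of functions $g_t$ of one of two kinds:

- **(a)** $g_t=\bar f+\delta$, where $f$ takes values in $[0,1]$ and depends only on $W_0$;
- **(b)** $W_0=\{b\}$ and $g_t=e^{\beta^2t}H_b+1$.

In both cases,
$$g_{t+1}+\beta^2\mathcal L_0g_{t+1}\le g_t,\qquad g_{t+1}\le2g_t.\tag{3}$$

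Call a set $I$ of users *admissible* if their scopes are pairwise disjoint and disjoint from $W_0$. Let $W_I=W_0\cup\bigcup_{i\in I}S_i$, and define
$$F_I=\sum_{i:\,S_i\cap W_I\ne\emptyset}M_i,\qquad G_I=\bar N-F_I,\qquad P_I=\prod_{i\in I}(M_i+p),\qquad\Psi_{t,I}=g_tP_Ie^{\lambda F_I}.$$
The sum $F_I$ has at most $(|I|+1)(D+1)$ terms.

For any smooth $g$, the chain rule and $\mathcal L_0F_I=0$ give
$$e^{-\lambda F_I}\mathcal L(ge^{\lambda F_I})=\mathcal L_0g-\lambda\Gamma(g,G_I)-\frac{\lambda^2}2g\,\Gamma(F_I,F_I)-\lambda^2g\,\Gamma(F_I,G_I).$$
Take $g=g_tP_I$. This function depends only on $W_I$, whereas $G_I$ does not depend on $W_I$. Hence $\Gamma(g,G_I)=0$. Disjointness of the scopes gives $\mathcal L_0g=P_I\mathcal L_0g_t$. Dropping the nonpositive third term and applying Lemma 3, we obtain
$$\mathcal L\Psi_{t,I}\le P_Ie^{\lambda F_I}\mathcal L_0g_t+\lambda^2\Lambda\sum_{(i,j)}(M_j+p)\Psi_{t,I}.\tag{4}$$

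The sum is over pairs such that $S_i$ meets both $W_I$ and $S_j$, while $S_j$ does not meet $W_I$. There are at most $(|I|+1)(D+1)^2$ such pairs. For each of them, $I\cup\{j\}$ is admissible and $F_{I\cup\{j\}}\ge F_I$. Thus
$$(M_j+p)\Psi_{t,I}\le\Psi_{t,I\cup\{j\}}.\tag{5}$$

### A.3 One round of learning

Let $x=4Be^T/p$ and $K=7(U+1)\lambda x$. By (2), $\lambda,T\le1/p$. For a large enough constant $C$, the hypothesis on $\beta$ therefore implies
$$\beta\le p/(10K^3T).\tag{6}$$

**Lemma 4.** *Let $\Psi=\Psi_{t,I}$ with $t\le T/\beta^2$, and let $\pi^+$ be the result of one round started from $\pi$. Then*
$$\mathbb E\Psi(\pi^+)\le\Psi(\pi)+\beta^2\mathcal L\Psi(\pi)+5K^3\beta^3\Psi(\pi).$$

**Proof.** For fixed $a$, let $\psi(s)$ be the value of $\Psi$ at the policies $\pi_b+s(e_{a_b}-\pi_b)$, $0\le s\le1$.

Along this path, the $n$-th derivative of $\bar f$ is at most $(2B)^n$ in absolute value for every $[0,1]$-valued $f$. Consequently, each factor $v$ among $g_t$ and the $M_i+p$ satisfies $|v^{(n)}|\le x^nv$ for $n\le3$, and so $|(\log v)^{(n)}|\le6x^n$. Adding these bounds and the contribution of $\lambda F_I$ gives $|(\log\psi)^{(n)}|\le K^n$. Hence $|\psi''(0)|\le2K^2\psi(0)$, and $|\psi'''(s)|\le5eK^3\psi(0)$ for $s\le\beta$.

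The actual step is $s=\beta-\lambda\beta^2\tilde N\in[0,\beta]$, where $\tilde N$ is the observation. The directions $e_{a_b}-\pi_b$ are independent and have mean zero. Therefore
$$\mathbb E\psi'(0)=0,\qquad\mathbb E[\tilde N\psi'(0)]=\Gamma(\bar N,\Psi),\qquad\mathbb E\psi''(0)=2\mathcal L_0\Psi.$$
Apply Taylor's formula. Replacing $s^2$ by $\beta^2$ costs at most $2K^3\beta^3\Psi$, and the cubic remainder is at most $3K^3\beta^3\Psi$. ∎

### A.4 Induction over the rounds

Let $\pi^t$ be the policy after $t$ rounds. Put $u_t(I)=\mathbb E\Psi_{t,I}(\pi^t)$ and $\varepsilon=10K^3\beta^3$. Apply Lemma 4 to $\Psi_{t+1,I}$, and then use (3)–(5). This gives
$$u_{t+1}(I)\le(1+\varepsilon)u_t(I)+2\beta^2\lambda^2\Lambda\sum_{(i,j)}u_t(I\cup\{j\}).\tag{7}$$

Define
$$z_t=\exp\bigl(\lambda p(D+1)+8p\lambda^2\Lambda(D+1)^2\beta^2t\bigr).$$
For $t\le T/\beta^2$, we have $z_t\le e^{9\rho}<2$. We claim that, for every admissible $I$,
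$$u_t(I)\le e^{\varepsilon t}\,g_0(\mu)\,(2p)^{|I|}\,z_t^{|I|+1}.\tag{8}$$

At $t=0$, this follows from $M_i(\mu)\le p$. Suppose that it holds at time $t$ for all $I$. The bound for $I\cup\{j\}$ is at most $4p$ times the bound for $I$. By (7), $u_{t+1}(I)$ is at most the right side of (8) multiplied by
$$1+\varepsilon+8p\beta^2\lambda^2\Lambda(D+1)^2(|I|+1)\le e^\varepsilon(z_{t+1}/z_t)^{|I|+1}.$$
This proves (8).

At the final round $n=T/\beta^2$, (6) gives $\varepsilon n\le p\le\rho$. Taking $I=\emptyset$, we obtain
$$\mathbb E\bigl[g_ne^{\lambda F_\emptyset}\bigr]\le e^{10\rho}g_0(\mu)\le2g_0(\mu).\tag{9}$$
Since $F_\emptyset\ge0$, choice (a) in (9) proves part (ii).

For part (i), first use choice (a) with $W_0=S_i$ and $f=\Phi_i$. Then $F_\emptyset\ge M_i$, so
$$\mathbb E\bigl[M_i\mathbf 1\{M_i\ge1/2\}\bigr]\le2(p+\delta)e^{-\lambda/2}\le\delta/4.$$
Next, choice (b) gives $\mathbb EH_b\le3e^{-T}$. The quantity $2M_i(1-M_i)$ is the probability that $\Phi_i$ differs on two independent draws, so it is at most $\sum_{b\in S_i}H_b$. Hence
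$$\mathbb E\bigl[M_i\mathbf 1\{M_i<1/2\}\bigr]\le3ke^{-T}\le3\delta/4.$$
Adding the two bounds gives $\Pr(\Phi_i(\hat a)=1)=\mathbb EM_i\le\delta$. ∎

## Appendix B: Proof of Theorem 2

We construct a gadget with a target constraint. Every step toward violating the target is offset by the removal of other expected violations, so the count does not resist it. These offsets are built up by the learners' own response to constraints two steps from the target. All implicit constants in Sections B.2–B.4 are absolute.

### B.1 The small-step limit

With binary actions, let $x_b=\pi_b(1)$. For a fixed network, one round changes $x_b$ by $O(\beta)$, with mean $-\lambda\beta^2x_b(1-x_b)\,\partial\bar N/\partial x_b$. The covariance of the changes at $b$ and $b'$ is $\beta^2x_b(1-x_b)\mathbf 1\{b=b'\}+O(\beta^3)$. The corresponding diffusion is
$$dx_b=-\lambda x_b(1-x_b)\frac{\partial\bar N}{\partial x_b}\,dt+\sqrt{x_b(1-x_b)}\,dW_b,\qquad x_b(0)=\tfrac12.\tag{10}$$

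For $\lambda=0$, the coordinates are independent Wright–Fisher diffusions. Each satisfies $\mathbb E(2x_b(t)-1)^2=1-e^{-t}$, and each is absorbed in $\{0,1\}$ by time $t$ except with probability $O(e^{-t})$ [15].

By Girsanov's theorem, (10) has a unique law. Its density up to time $t$, with respect to the law for $\lambda=0$, is
$$\exp\Bigl(-\lambda(\bar N_t-\bar N_0)-\tfrac{\lambda^2}2\langle\bar N\rangle_t\Bigr)\le e^{\lambda\bar N_0}.\tag{11}$$

A Markov chain with vanishing steps converges weakly to a diffusion if its rescaled means and covariances converge uniformly to the continuous coefficients and the limiting law is unique [16, Ch. 11]. Thus Algorithm 1 converges to (10) as $\beta\to0$, with each round taking time $\beta^2$. The probability of a valid output is the mean of a polynomial in $x(T)$. It therefore suffices to analyze (10).

### B.2 The gadget

A *switch* is a Boolean function of its own block of BSs. It is *on* when it equals $1$. To give a constraint *weight* $w$, we add the requirement that a private switch of initial mean $w$ is on.

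Set
$$\sigma=\frac e{e+1},\qquad\theta=\frac12+\frac1{4\sigma}<1,\qquad J=\Bigl\lceil\frac{\log\lambda}{\log(1/\theta)}\Bigr\rceil,\qquad A=\lambda^4,\qquad d=\Bigl\lfloor\frac D{J+1}\Bigr\rfloor.$$
We may assume that $d\ge\lambda^{10}$. Let $q=(e-1)A/d^2$, $V_j=\theta^{J+1-j}$ and $w_j=V_{j+1}/(\sigma A)$. Then
$$V_1\le1/\lambda,\qquad V_{J+1}=1,\qquad V_j=\tfrac12\cdot\tfrac{w_jA}2+\tfrac12V_{j+1}.\tag{12}$$

The gadget has a switch $r$ of mean $d^{-2}$ and switches $z_1,\dots,z_J$ of mean $1/2$. Each stage $j\le J$ also has $d$ rows, and each row has $d$ pairs $(f,s)$ of switches with means $q$ and $1/2$. There are three kinds of constraints.

- Each pair has a constraint of weight $1/\lambda$, violated when $f$ is on and $s$ is off.
- Each row of stage $j$ has a constraint of weight $w_j$. It is violated when $r,z_1,\dots,z_{j-1}$ are on, $z_j$ is off, and some pair in the row has both switches on.
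- The target constraint is violated when $r,z_1,\dots,z_J$ are all on.

There are at most $D^3$ constraints, and the dependency degree is at most $(J+1)d\le D$. Each constraint has initial probability $O(q)$, which is at most $\lambda^5/D^2$. Also, $\lambda\bar N_0=O(JA)$.

### B.3 Ordering the switches in time

Divide the switches into groups. Group $0$ contains all $f$ switches, and group $1$ contains $r$. For $1\le j\le J$, group $2j$ contains the $s$ switches of stage $j$, and group $2j+1$ contains $z_j$. Group $2J+2$ contains the weight switches.

Put $L=\lambda\bar N_0+200\log D$. Realize each switch of group $m$ as a function of $O(\log D)$ parities, each over a separate set of $K_m=\lceil e^{(2m+1)L}\rceil$ BSs. This realizes the prescribed means up to a factor $1+O(\lambda^{-3})$. Call the interval $[2mL,(2m+2)L]$ *phase* $m$.

For $\lambda=0$, the bias $\prod_b(2x_b-1)$ of a parity in group $m$ is a martingale. Its second moment at time $2mL$ is at most $\exp(-e^L)$. By Doob's inequality and the absorption bound, except with probability $O(e^{-L})$, this bias stays below $e^{-L}$ in absolute value until phase $m$ starts, and all its BSs are absorbed when phase $m$ ends.

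There are at most $D^4$ parities. By (11), these properties hold for all of them under (10), except with probability $D^{-100}$. Outside this *timing failure*, every switch stays within $D^{-100}$ of its initial mean before its phase and is fixed afterward.

By the maximal inequality, the conditional probability of a timing failure stays below $D^{-50}$ at all times, except with probability $D^{-50}$. In the estimates below we stop at the first timing failure. The resulting additive errors of $D^{-50}$ are absorbed in the stated error terms, and we subtract $O(D^{-50})$ from the final probability.

### B.4 Following the phases

Let $y$ be the current probability that a switch is on. The blocks are disjoint, so $\bar N$ is multilinear in these probabilities. Call $\Delta=\partial\bar N/\partial y$ the *gap* of the switch. By (10),
$$dy=dm-\lambda\Delta\,d\langle y\rangle,$$
where the martingales $m$ of different switches are orthogonal.

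Consider the classical fixation function [15]
$$\phi_\alpha(y)=\frac{\int_0^ye^{\alpha u}\,du}{\int_0^1e^{\alpha u}\,du}.$$
By Itô's formula, $\phi_\alpha(y)$ is a submartingale while $2\lambda\Delta\le\alpha$, and a supermartingale while $2\lambda\Delta\ge\alpha$. By orthogonality, the same holds for the product of two such processes. Moreover, $\phi_\alpha(y)=y$ on $\{0,1\}$, and $|\partial_\alpha\log\phi_\alpha(y)|\le1$. For a phase in which switches start at $y_0$, optional stopping gives two facts.

- **(F1)** If $\Delta=O(1/\lambda)$ throughout the phase, the switch ends on with probability $\Omega(y_0)$.
- **(F2)** Suppose that $n$ switches all have $2\lambda\Delta=\alpha+O(\lambda^{-3})$, where $|\alpha|\le2$. Each ends on with probability $\phi_\alpha(y_0)$, and each two of them with probability $\phi_\alpha(y_0)^2$, both up to a factor $1+O(\lambda^{-3})$. If $n\phi_\alpha(y_0)=\Theta(\lambda^4)$, Chebyshev's inequality shows that $n\phi_\alpha(y_0)(1+O(1/\lambda))$ of them end on, with probability $1-O(1/\lambda)$.

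Changing the starting values by factors $1+O(\lambda^{-3})$ affects neither fact.

*The $f$ switches.* The pair constraint contributes $(1+O(\lambda^{-3}))/(2\lambda)$ to the gap, and the row constraint contributes $O(1/A)$. So (F2) applies with $\alpha=1$, and $d^2\phi_1(q)=A(1+O(q))$. Call a pair *active* if its $f$ switch ends on. The probability that some row has two active pairs is $O(Jd^3q^2)=O(J/\lambda^2)$. Hence, with probability at least $1/2$, every stage has $A(1+O(1/\lambda))$ active pairs, all in different rows. Condition on this outcome.

*The switch $r$.* By (12), its gap is $V_1(1+O(1/\lambda))=O(1/\lambda)$. By (F1), it ends on with probability $\Omega(d^{-2})$.

*The $s$ switches of stage $j$.* For an active pair, the gap is $-1/\lambda+O(\lambda^{-4})$. So (F2) applies with $\alpha=-2$. Since $\phi_{-2}(1/2)=\sigma$, with probability at least $1/2$ there are $\sigma A(1+O(1/\lambda))$ active pairs whose $s$ switch ends on.

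*The switch $z_j$.* Suppose that all the preceding events have occurred and that $r,z_1,\dots,z_{j-1}$ are on.

- If $z_j$ is off, the rows of stage $j$ contribute $w_j\sigma A(1+O(1/\lambda))=V_{j+1}(1+O(1/\lambda))$ expected violations.
- If $z_j$ is on, the later rows and the target contribute $V_{j+1}(1+O(1/\lambda))$, by (12).

The gap is therefore $O(1/\lambda)$. By (F1), $z_j$ ends on with probability $\Omega(1)$.

Multiplying these conditional probabilities, the target is permanently violated by time $(4J+4)L$ with probability at least
$$e^{-O(J)}d^{-2}-O(D^{-50})\ge\lambda^{-O(1)}D^{-2}.$$
This time is at most $T$, because $T\ge\log k\ge\log K_{2J+2}$.

Finally, take $D^3$ disjoint copies of the gadget. They evolve independently under (10). The probability of a valid output is at most $\exp(-D\lambda^{-O(1)})$, which is below $1/200$ if $C$ is large enough. Add users that are never violated, each with its own BS, until $U=D^6$. Then $\log B=O(JL+\log D)\le\lambda^5\log D$. Letting $\beta\to0$ completes the proof. ∎
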